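# Same Scores, Different Choices: Learning Multiclass Linear Models under Arbitrary Monotone Links

Claude

*Autonomous unpublished manuscript*

## Abstract

A multiclass linear model turns $k$ linear scores into label probabilities through a link function. Known efficient methods either fix the link or restrict its steepness. We assume only that the link depends on score differences and that raising one score never makes another label more likely. The link may be discontinuous and may differ adversarially between annotators, the weights are unbounded, and the feature distribution is arbitrary. The model contains every linear random utility model whose noise is independent of the features. For every fixed $k$, we give a polynomial-time algorithm that estimates the label probabilities from $n$ examples in dimension $d$ with $\ell_1$ error $\mathrm{poly}(d,\log n)\,n^{-1/(k+1)}$. The exponent is optimal among all estimators. We also show that relaxing either assumption on the link can make the problem as hard as learning parity with noise. In particular, with three classes it is not enough for the link to be a subgradient of a convex function.

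## 1 Introduction

> *"[L]earning a [single-index model] extends the ubiquitous task of learning a generalized linear model (GLM), because it does not commit to a single link function"* [HTY24]

An annotator gives an item one of three labels. Each label has a score that is linear in the item's features, but annotators act on these scores differently. One always takes the highest score. Another samples from a softmax. A third avoids the last label unless it leads by a wide margin. We know only that score differences are what matter, and that raising a label's score never helps a rival. If every annotator labels a single item, can we efficiently learn to predict their choices?

The usual approach is to fix the link, as multinomial logistic regression does. A second approach learns the link under regularity conditions. For two classes, this is the single-index model [Kal04, KS09, KKKS11, GGKS23, HTY24]. For more classes, Agarwal et al. [AKK+14] treat well-behaved gradients of convex functions. These guarantees degrade with the steepness of the link and the size of the scores, which amounts to a margin assumption. Other results restrict the feature distribution [WZDD25], or dispense with margins for particular binary noise models [BFKV98, DKT21].

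Multinomial choice with an unknown noise law has been studied in econometrics since Manski [Man75]. That literature gives conditions for identifying and consistently estimating the weights [SSS18, PP24]. To our knowledge, no distribution-free polynomial-time learner was known for any $k\ge3$.

The third class creates real difficulties. The probability of a label is no longer a function of one linear score. Even without noise, separating one class from the rest means learning an intersection of halfspaces. With a general label-noise matrix, three-class linear classification is already hard for statistical query algorithms [DMRT25]. We therefore ask:

- With no condition on smoothness, margins or the feature distribution, can a multiclass model with an unknown monotone link be learned in polynomial time?
- If it can, must we give up the optimal rate of convergence?

We show that it can be learned, with the optimal exponent, for every fixed number of classes. The main ingredient is a short list of subsets of the items, computed without labels, that exposes any variation in the label probabilities.

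Our results concern prediction. The estimator does not return a weight matrix, and the degree of its polynomial dependence on $d$ grows with $k$.

## 2 Preliminaries

Let $k\ge2$ and $m=d+1$. Logarithms are natural unless a base is shown. For a vector $y$ and a set $S$ of coordinates, write $y_S=\sum_{a\in S}y_a$, and write $y|_S$ for the restriction of $y$ to $S$.

**Definition 1 (Monotone link).** A *link* is a map $u:\mathbb R^k\to[0,\infty)^k$ whose coordinates have a constant sum, called its mass, and which satisfies:

- **Shift invariance:** $u(z+t\mathbf 1)=u(z)$ for all $t\in\mathbb R$.
- **Substitution:** $u_a(z)$ is nonincreasing in $z_b$ whenever $a\ne b$.

Links that generate data have mass one. Other masses, and links on fewer classes, occur in the proofs.

For $k=2$, a link is an arbitrary monotone function of $z_1-z_2$. For general $k$, examples include softmax, sparsemax, and every random utility model
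$$u_a(z)=\mathbb P\big(a=\operatorname{argmax}_b\,(z_b+\zeta_b)\big),$$
where $\zeta$ has any joint law and ties are broken in a fixed order. Averages of links are links.

There are $n$ annotators with arbitrary links $u^{(1)},\dots,u^{(n)}$ and a common matrix $W\in\mathbb R^{k\times d}$, all unknown and fixed in advance. We observe independent pairs $(X_i,Y_i)$. The features $X_i$ share an arbitrary distribution on $\mathbb Q^d$, and $Y_i\in[k]$ has conditional law $u^{(i)}(WX_i)$. The target is
$$f(x)=u(Wx),\qquad u=\frac1n\sum_{i=1}^n u^{(i)}.$$
Identical annotators give the usual i.i.d. problem. The *risk* of an estimator is $\mathbb E\|\widehat f(X)-f(X)\|_1$, where $X$ is a fresh item. It bounds the excess classification error of $\operatorname{argmax}_a\widehat f_a$ over the Bayes rule.

We use one algorithmic result from the literature.

**Fact 1 (Generalized Forster transform [DKT21]).** *Given $N$ nonzero points in $\mathbb Z^m$, one can compute in time polynomial in the input length a subspace $V\neq\{0\}$ containing at least $N\dim(V)/m$ of them and an invertible map $A:V\to V$ with the following property. Over the points $x$ in $V$, the average of $(Ax)(Ax)^\top/\|Ax\|_2^2$ is at least $I_V/(2\dim V)$.*

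For a set $R$ of $N$ items, we apply Fact 1 to the vectors $\tilde x_i=(x_i,1)$. Positive rescaling makes these vectors integral and distinct without affecting the conclusion. Put $U_i=A\tilde x_i/\|A\tilde x_i\|_2$ if $\tilde x_i\in V$, and $U_i=0$ otherwise. Then
$$\Omega:=\sum_{i\in R}U_iU_i^\top\succeq \frac{N}{2m}I_V. \tag{1}$$
We associate two objects with $R$:

- The *core* $B(R)$ consists of the $\lceil N/(4m)\rceil$ items in $V$ with the smallest $\|A\tilde x_i\|_2$.
- The family $\mathcal T(R)$ consists of the nonempty sets $\{i\in R:\pm U_{i,l}>s\}$, for $l\in[m]$ and $s>0$.

Both are found by sorting, which requires only comparisons of signs and squares.

## 3 Main results

We state the results here and prove them in Section 4.

### 3.1 A canonical setting

We start with a simpler task than estimation: detecting that the label probabilities on a set of items are not all the same. Under weaker versions of Definition 1, such variation can be hidden in a parity function.

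In *learning parity with noise*, one must recover $w\in\{0,1\}^d$ from uniform points $x\in\{0,1\}^d$ labelled by $(-1)^{w\cdot x}$, with each label flipped with probability $1/4$. This is conjectured to require superpolynomial time.

**Theorem 1.** *Consider either of the following families of probability-valued maps:*

*(a) $k=3$, and $u$ is shift invariant and is a subgradient of a convex function;*

*(b) $k=2$, and $u$ satisfies substitution.*

*If a polynomial-time learner attains risk $1/100$ for that family under the uniform distribution on $\{0,1\}^d$, then parity with noise can be learned in polynomial time with constant probability.*

When both conditions of Definition 1 hold, variation cannot be hidden. To construct the tests that find it, split a set $R$ of at most $n$ items into *layers*:
$$R_1=R,\qquad B_t=B(R_t),\qquad R_{t+1}=R_t\setminus B_t .$$
There are at most $J=\lceil4m\log n\rceil+1$ layers. Define recursively
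$$\mathcal H_0(R)=\{R\},\qquad \mathcal H_j(R)=\{R\}\cup\bigcup_t\big(\mathcal T(R_t)\cup\mathcal H_{j-1}(B_t)\big).$$
These families increase with $j$ and depend only on the features. The layers at each depth are disjoint, so $\mathcal H_{k-1}(R)$ has at most $3kmn^2$ members and is computable in polynomial time. Set
$$\kappa=160m^2k^5,\qquad Q=3kJ\kappa^2 .$$

**Theorem 2.** *For every link $u$, every matrix $W$ and every $c\in\mathbb R^k$, the vectors $f_i=u(Wx_i)$ satisfy*
$$\sum_{i\in R}\|f_i-c\|_1\le Q^{k-1}\max_{H\in\mathcal H_{k-1}(R)}\Big\|\sum_{i\in H}(f_i-c)\Big\|_1 .$$

The obstacle is that different score differences may vary on very different scales, and a linear test is only guaranteed to see the largest. We show that if the tests on $R$ find nothing, then on its core the model nearly splits into models on disjoint groups of classes. A new Forster transform then resolves the next scale.

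#### 3.1.1 Connections to the literature

Substitution is a standard condition in demand theory [BGH13]. Its first consequence, Lemma 2(a), is the inequality that Pakes and Porter [PP24] derive for random utility models.

Peeling a data set by repeated Forster transforms is due to Diakonikolas, Kane and Tzamos [DKT21]. Kalai [Kal04] learned binary Lipschitz models by splitting and merging cells wherever a correlation is found, and our estimator follows that plan. Its splitting step adapts the martingale boosting of Long and Servedio [LS05].

From Wang and Shah [WS19] we take the device of giving each annotator an adversarial monotone calibration and averaging these out by random assignment. Our comparison of scores with a movable reference point is akin to Cover's random threshold [Cov87]. The new step is the decomposition into groups of classes in Lemma 1.

### 3.2 Learning the label probabilities

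We now use Theorem 2 as a subroutine. A *splitter* for a set $C$ of items is a pair $(h,a)$, where $a\in[k]$ and
$$h=\pm(\mathbf 1_H-\mathbf 1_{H'}).$$
Here $H\in\mathcal H_{k-1}(C)$, and $H'$ is a rotation of $H$ in a fixed cyclic order on $C$. Thus $h\in\{-1,0,1\}^C$ and $\sum_ih_i=0$.

For a target accuracy $\varepsilon$, set
$$\gamma=\frac1{kQ^{k-1}},\quad T=\Big\lceil\frac{8\log n}{\gamma^2}\Big\rceil,\quad K=\lceil\log_2n\rceil,\quad q=\Big\lceil\frac{8k}{\varepsilon}\Big\rceil .$$
Let $\Lambda$ be the set of probability vectors in $q^{-1}\mathbb Z^k$. It has at most $(q+1)^{k-1}$ members, and every probability vector is within $\ell_1$ distance $k/q$ of it.

**Algorithm 1.** The input is $x_1,\dots,x_n$ and $y_1,\dots,y_n\in\mathbb R^k$. Initialize every $p_i$ to the same element of $\Lambda$. Repeat the following stage $K$ times, and then output $p_1,\dots,p_n$.

1. Give each item the position $\omega_i=0\in\mathbb Z^k$.
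2. For $t=1,\dots,T$, let $\mathcal C_t$ partition the items according to $(p_i,\omega_i)$. In each cell $C\in\mathcal C_t$, choose a splitter $(h,a)$ maximizing $\sum_{i\in C}h_iy_{i,a}$, and add $h_i$ to $\omega_{i,a}$ for all $i\in C$.
3. Draw $t$ uniformly from $[T]$. For each $C\in\mathcal C_t$, reset all $p_i$ with $i\in C$ to an $\ell_1$-nearest point of $\Lambda$ to the mean of $y_i$ over $C$.

To define $\widehat f$, shuffle the examples uniformly and draw independent fair bits $\chi_i$. Choose $I$ uniformly from $[n]$ and reset $\chi_I=0$. Put $y_i=2\chi_i\mathbf e_{Y_i}$, where $\mathbf e_a$ is a standard basis vector. On a query $x$, replace $X_I$ by $x$, run Algorithm 1, and return $\widehat f(x)=p_I$. All random choices can be fixed before any query is made.

**Theorem 3.** *There is an absolute constant $C_0$ such that, for $\varepsilon\in(0,1)$ and $n\ge3$, the estimator $\widehat f$ has risk at most $\varepsilon$ whenever*
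$$n\ge (dk\log n)^{C_0k^2}\,\varepsilon^{-(k+1)} .$$
*This holds for all links, weight matrices and feature distributions. The value $\widehat f(x)$ is computed in time polynomial in the bit length of the sample and the query.*

Solving for $\varepsilon$ gives risk at most $(dk\log n)^{C_0k}\,n^{-1/(k+1)}$ whenever this quantity is below one. The required sample size does not depend on the bit length of the features.

### 3.3 Optimality of the rate

The exponent cannot be improved, even with unlimited computation.

**Theorem 4.** *Let $d\ge k-1$. For every $n$, there are a matrix $W$ and a feature distribution such that every estimator, even one that knows both, has risk at least $n^{-1/(k+1)}/(100k^2)$ for some link shared by all annotators.*

In particular, the exponent of $1/\varepsilon$ in the sample size must grow with $k$.

## 4 Proofs

### 4.1 Proof of Theorem 1

For (a), let $\delta=2^{-d}/(6d)$. For $l=0,\dots,d$, define the probability vector
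$$p^{(l)}=\Big(\tfrac13+\delta l,\ \ \tfrac13+\tfrac{(-1)^l}{6},\ \ \tfrac13-\delta l-\tfrac{(-1)^l}{6}\Big).$$
Let $u(z)=p^{(l)}$ for the smallest $l$ maximizing $\langle p^{(l)},z\rangle-\delta l^2/2$. This map is shift invariant, and it is a subgradient of the convex function given by the maximum. At $z=(w\cdot x,0,0)$, the unique maximizer is $l=w\cdot x$.

Given a noisy parity example, output label 1 with probability $1/3$. Otherwise output 2 or 3 according as the observed sign is positive or negative. The result is within total variation $2^{-d}$ of an example from the model, which is negligible over polynomially many examples.

For (b), let $\operatorname{clip}$ denote truncation to $[-1,1]$, and take
$$u_1(z)=\tfrac12+\tfrac14\operatorname{clip}\big(4(z_1-z_2)+\cos\pi z_1\big),\qquad u_2=1-u_1 .$$
Substitution holds because $4>\pi$. At $z=(w\cdot x,w\cdot x)$, the label is exactly a noisy parity.

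In either case, thresholding one coordinate of the learned predictor gives the parity with expected error at most $0.06+o(1)$. By Markov's inequality, the error is at most $1/8$ with constant probability. On that event, comparing the predictions at a uniform $x$ and at $x$ with bit $j$ flipped gives $w_j$ with probability at least $3/4$. Majority votes recover $w$. ∎

### 4.2 Proof of Theorem 2

The proof is an induction on the number of classes, based on the following lemma.

**Lemma 1 (Decoupling).** *Let $f_i=u(Wx_i)$, where $u$ is a link on at least two and at most $k$ classes. Suppose that $\|\sum_{i\in H}(f_i-c)\|_1\le\Theta$ for all $H\in\mathcal T(R)$. Then there are a partition $\Pi$ of the classes into at least two blocks, and a link $u^G$ on each block $G$, such that the vectors $g_i$ defined by $g_i|_G=u^G((Wx_i)|_G)$ satisfy*
$$\sum_{i\in B(R)}\|f_i-g_i\|_1\le\kappa^{|\Pi|}\,\Theta .$$

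We prove the lemma in Section 4.2.1. Keeping $Q$ fixed, we show that the inequality of Theorem 2 holds for links on $j\le k$ classes, with $j$ in place of $k$. For $j=1$, the link is constant, and the test $H=R$ gives equality.

Let $j\ge2$, and let $\Theta$ be the maximum over $\mathcal H_{j-1}(R)$. Apply Lemma 1 to $R_t$, obtaining $p\ge2$ blocks. Each block $G$ has at most $j-p+1$ classes, so $\mathcal H_{|G|-1}(B_t)\subseteq\mathcal H_{j-1}(R)$. Every $H\in\mathcal H_{|G|-1}(B_t)$ therefore satisfies
$$\Big\|\sum_{i\in H}(g_i-c)|_G\Big\|_1\le(1+\kappa^p)\Theta .$$
Applying the induction hypothesis to each $u^G$ on $B_t$ gives
$$\sum_{i\in B_t}\|f_i-c\|_1\le\kappa^p\Theta+pQ^{j-p}(1+\kappa^p)\Theta\le3k\kappa^pQ^{j-p}\Theta\le3k\kappa^2Q^{j-2}\Theta .$$
Summing over at most $J$ layers gives $Q^{j-1}\Theta$. ∎

#### 4.2.1 Proof of Lemma 1

We need two properties of links, which are proved afterwards. Write
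$$D(z,z')=\langle u(z)-u(z'),z-z'\rangle,\qquad |y|_\Pi=\sum_{G\in\Pi}|y_G| .$$
A set $S$ is an *upper set* of a vector $\Delta$ if $\Delta_a\ge\Delta_b$ whenever $a\in S$ and $b\notin S$. We say that $\Delta$ *$\sigma$-separates* $\Pi$ if $|\Delta_a-\Delta_b|$ is at least $\sigma$ across blocks and less than $\sigma$ within blocks. The blocks then occupy disjoint intervals, with gaps of at least $\sigma$. The *cuts* $S_1,\dots,S_{|\Pi|-1}$ are the sets of classes above these gaps.

**Lemma 2.** *Let $\Delta=z-z'$ and $\delta=u(z)-u(z')$.*

*(a) Every upper set $S$ of $\Delta$ has $\delta_S\ge0$. Moreover, $D(z,z')\ge0$.*

*(b) If $\Delta$ $\sigma$-separates $\Pi$, then $|\delta|_\Pi\le2\sum_l\delta_{S_l}\le2D(z,z')/\sigma$.*

*(c) If $\Delta$ is constant on each block of $\Pi$, then $\|\delta\|_1\le2k|\delta|_\Pi$.*

**Lemma 3.** *For every point $z^0$ and nonempty proper set $G$ of classes, there is a link $u^G$ on $G$ such that, whenever $\|z-z^0\|_\infty\le L$,*
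$$\big\|u(z)|_G-u^G(z|_G)\big\|_1\le u_G(z^0+2L\mathbf 1_G)-u_G(z^0-2L\mathbf 1_G).$$

Write $N=|R|$ and $Z_i=Wx_i$. Sums over items run over $R$ unless stated otherwise. We first bound a weighted covariance between scores and probabilities. We then use it to show that the total probability of each block is nearly constant.

**Step 1: Weights.** On $V$, each linear function of $\tilde x$ is a linear function of $A\tilde x$. In particular, some $e\in V$ has $\langle e,A\tilde x_i\rangle=1$ whenever $\tilde x_i\in V$. Rescale $A$ so that $\|e\|_2=1$, and put $\rho_i=\langle e,U_i\rangle\in[0,1]$. This equals $1/\|A\tilde x_i\|_2$ for items in $V$ and zero for the others. By (1),
$$N\ge r:=\sum_i\rho_i\ge\sum_i\rho_i^2\ge\frac N{2m}.$$
Hence at least $N/(4m)$ items have $\rho_i^2\ge1/(4m)$. In particular, $\rho_i\ge1/(2m)$ on the core $B=B(R)$.

For each class $a$, there are $t_a\in\mathbb R$ and $v_a\in V\cap e^\perp$ with $\rho_i(Z_{i,a}-t_a)=\langle v_a,U_i\rangle$ for all $i$. Set
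$$z^0=\frac1r\sum_i\rho_iZ_i,\qquad \bar U=\frac1r\sum_iU_i,\qquad s_{ab}=\|v_a-v_b\|_2,\qquad s=\max_{a,b}s_{ab}.$$
Then $\|\bar U\|_2\le2m$ and
$$\rho_i(Z_i-z^0)_a=\langle v_a,(I-\bar Ue^\top)U_i\rangle. \tag{2}$$
It follows that
$$|(Z_i-z^0)_a-(Z_i-z^0)_b|\le4m\,s_{ab}\qquad(i\in B). \tag{3}$$
If $s=0$, shift invariance makes $f_i$ constant on $B$, and singleton blocks prove the lemma. Assume from now on that $s>0$.

**Step 2: The covariance is small.** Define $\Gamma=\sum_i\rho_i\langle f_i,Z_i-z^0\rangle$. The vectors $(I-\bar Ue^\top)U_i$ sum to zero, and the $f_i$ have equal mass. So (2) gives
$$\Gamma=\sum_a\Big\langle v_a-v_1,\ (I-\bar Ue^\top)\sum_i(f_{i,a}-c_a)U_i\Big\rangle\le3ms\sum_{l=1}^m\Big\|\sum_i(f_i-c)U_{i,l}\Big\|_1 .$$
Since $U_{i,l}=\int_0^1(\mathbf 1\{U_{i,l}>t\}-\mathbf 1\{-U_{i,l}>t\})\,dt$, we obtain
$$\Gamma\le6m^2s\,\Theta. \tag{4}$$

**Step 3: A segment of reference points.** Let $n_1,n_2,\dots$ be the nonzero differences $v_a-v_b$ with $a<b$, normalized to unit length. As in Bang's lemma [Ban51], choose their signs to maximize $\|\sum_ln_l\|_2$. Flipping one sign cannot increase this norm, so $\langle n_j,\sum_ln_l\rangle\ge1$ for every $j$. Put
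$$\xi=\frac N{2mk^2}\sum_ln_l,\qquad \psi_i=\langle\Omega^{-1}\xi,U_i\rangle,\qquad \theta=\frac1r\sum_i\rho_i\psi_iZ_i ,$$
with the inverse taken on $V$. Then $\|\xi\|_2\le N/(4m)$ and $|\psi_i|\le1/2$. Also $\sum_i\psi_iU_i=\xi\perp e$, so $\sum_i\rho_i\psi_i=0$ and $\theta_a=\langle v_a,\xi\rangle/r$. Consequently,
$$\frac{s_{ab}}{2mk^2}\le|\theta_a-\theta_b|\le\frac{s_{ab}}2. \tag{5}$$

For $|\alpha|\le1$, the point $z^\alpha=z^0+\alpha\theta$ is the mean of the $Z_i$ under the weights $\lambda_i=\rho_i(1+\alpha\psi_i)$, which sum to $r$. Hence
$$\sum_i\lambda_iD(Z_i,z^\alpha)=\sum_i\lambda_i\langle f_i,Z_i-z^\alpha\rangle=\frac1{2r}\sum_{i,i'}\lambda_i\lambda_{i'}D(Z_i,Z_{i'}).$$
At $\alpha=0$ this quantity is $\Gamma$. All values of $D$ are nonnegative and $\rho_i/2\le\lambda_i\le3\rho_i/2$, so
$$\Phi(\alpha):=\sum_i\rho_iD(Z_i,z^\alpha)\le\tfrac92\Gamma\le5\Gamma. \tag{6}$$
Expanding the definition gives $\Phi(1)+\Phi(-1)=2\Gamma+\frac r2D(z^1,z^{-1})$. Therefore
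$$D(z^1,z^{-1})\le32m\Gamma/N. \tag{7}$$

**Step 4: Grouping the classes.** Let $\tau_j=s/(k\kappa^j)$, and let $\Pi_j$ be the set of components of the graph joining $a$ and $b$ when $s_{ab}<\tau_j$. By the triangle inequality, $\Pi_0$ has at least two blocks. Take the first $j$ with $\Pi_{j+1}=\Pi_j$, and set $\Pi=\Pi_j$. Then $|\Pi|\ge j+2$. Moreover, $s_{ab}\ge\tau_j$ across blocks and $s_{ab}\le k\tau_j/\kappa$ within blocks. Define
$$\sigma=\frac{\tau_j}{2mk^2},\qquad L=\frac{4mk\tau_j}{\kappa}=\frac{\sigma}{20k^2}.$$
By (3) and (5), the coordinates of $\theta$ differ by at most $L$ within a block, as do those of $Z_i-z^0$ for $i\in B$. By (5), $\theta$ $\sigma$-separates $\Pi$.

**Step 5: Block totals near the segment.** Let $\mathcal Z$ be the set of points within $\ell_\infty$ distance $\sigma/4$ of some $z^\alpha$ with $|\alpha|\le1/2$. For $z\in\mathcal Z$, every cut $S_l$ of $\theta$ is an upper set of both $z^1-z$ and $z-z^{-1}$. Thus
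$$u_{S_l}(z^{-1})\le u_{S_l}(z)\le u_{S_l}(z^1).$$
The vector $z^1-z^{-1}$ $2\sigma$-separates $\Pi$. By Lemma 2(b) and (7), all $z,z'\in\mathcal Z$ satisfy
$$|u(z)-u(z')|_\Pi\le2\sum_l\big(u_{S_l}(z^1)-u_{S_l}(z^{-1})\big)\le\eta:=\frac{32m\Gamma}{N\sigma}. \tag{8}$$

**Step 6: Block totals on the core.** Consider the $k^2$ values $\alpha=l/k^2-1/2$ for $l\in[k^2]$, and fix $i\in B$. For classes $a,b$ in different blocks, at most one of these values has
$$|(Z_i-z^\alpha)_a-(Z_i-z^\alpha)_b|<\sigma/(2k^2).$$
There are fewer than $k^2$ pairs, so some value $\alpha$ has no such pair. Differences within a block are at most $2L$, so $Z_i-z^\alpha$ then $\sigma/(2k^2)$-separates $\Pi$. Lemma 2(b) and (8) give
$$|f_i-u(z^0)|_\Pi\le\eta+4k^2D(Z_i,z^\alpha)/\sigma .$$
Bound the last term by its sum over all $k^2$ values of $\alpha$. Using (6) and $\rho_i\ge1/(2m)$, we get
$$\sum_{i\in B}|f_i-u(z^0)|_\Pi\le N\eta+40mk^4\Gamma/\sigma. \tag{9}$$

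**Step 7: Separating the blocks.** For $i\in B$, subtract a constant from $Z_i$ on each block so that one coordinate of that block agrees with $z^0$. The resulting point $Z_i'$ has $\|Z_i'-z^0\|_\infty\le L$, and so lies in $\mathcal Z$. By Lemma 2(c) and (8),
$$\|f_i-u(Z_i')\|_1\le2k\big(|f_i-u(z^0)|_\Pi+\eta\big).$$
Take the links $u^G$ of Lemma 3 at $z^0$. Their shift invariance gives $u^G(Z_i'|_G)=g_i|_G$. The points $z^0\pm2L\mathbf 1_G$ lie in $\mathcal Z$, so Lemma 3 and (8) give $\|u(Z_i')-g_i\|_1\le k\eta$.

We combine these bounds with (9). Using $k\ge2$ and then (4),
$$\sum_{i\in B}\|f_i-g_i\|_1\le5kN\eta+\frac{80mk^5\Gamma}{\sigma}\le\frac{90mk^5\Gamma}{\sigma}\le1080m^4k^8\kappa^j\Theta\le\kappa^{j+2}\Theta .$$
Since $j+2\le|\Pi|$, the lemma follows. ∎

#### 4.2.2 Proof of Lemma 2

(a) By shift invariance, assume that $\Delta\ge0$ on $S$ and $\Delta\le0$ elsewhere. Move from $z'$ to $z$ in two steps. Raising the scores in $S$ cannot increase any probability outside $S$. Lowering the other scores cannot decrease any probability in $S$. The mass is constant, so neither step decreases $u_S$. Since $\delta$ sums to zero, we also have
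$$D(z,z')=\int_{\mathbb R}\delta_{\{a:\Delta_a>t\}}\,dt\ge0 .$$

(b) In this integral, each cut $S_l$ occurs on an interval of length at least $\sigma$. Each block total is a difference of consecutive terms of $0,\delta_{S_1},\dots,\delta_{S_{|\Pi|-1}},0$. These two observations give the two inequalities.

(c) Order the blocks by decreasing $\Delta$, breaking ties arbitrarily. Let $S$ be the union of the blocks before $G$, and let $G^-=\{a\in G:\delta_a<0\}$. Then $S\cup G^-$ is an upper set, so $-\delta_{G^-}\le\delta_S\le|\delta|_\Pi$. Finally, $\|\delta\|_1=-2\sum_G\delta_{G^-}$. ∎

#### 4.2.3 Proof of Lemma 3

We shift the scores in $G$ together until their total probability is $\mu=u_G(z^0)$. For $y\in\mathbb R^G$, let
$$F(y,t)=u\big(y+t\mathbf 1,\ z^0|_{G^c}\big)\big|_G=u\big(y,\ z^0|_{G^c}-t\mathbf 1\big)\big|_G .$$
By substitution, every coordinate is nondecreasing in $t$. To fill in the jumps, define for $\lambda\in[-1,1]$
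$$F(y,t,\lambda)=(1-|\lambda|)F(y,t)+|\lambda|F(y,t\pm),$$
using the right limit when $\lambda>0$ and the left limit when $\lambda<0$. This curve is coordinatewise nondecreasing in the lexicographic order on $p=(t,\lambda)$.

By Lemma 2(a), the sum of $F(y,t)$ is at most $\mu$ when $y+t\mathbf 1\le z^0|_G$, and at least $\mu$ when $y+t\mathbf 1\ge z^0|_G$. So the filled curve contains a point with sum $\mu$. This point is unique, because comparable vectors with equal sums are equal. Call it $u^G(y)$. Shifting $y$ only reparametrizes the curve, so $u^G$ is shift invariant.

To check substitution, obtain $y$ from $y'$ by raising coordinate $b$, and let $a\in G\setminus\{b\}$. At every parameter $p$, substitution and Lemma 2(a) give
$$F_a(y,p)\le F_a(y',p),\qquad F_{G\setminus\{a\}}(y,p)\ge F_{G\setminus\{a\}}(y',p).$$
Let $p$ and $p'$ be parameters of $u^G(y)$ and $u^G(y')$. If $p\le p'$, the first inequality and monotonicity of the curve give $u^G_a(y)\le u^G_a(y')$. If $p\ge p'$, the second gives $u^G_{G\setminus\{a\}}(y)\ge u^G_{G\setminus\{a\}}(y')$, which is equivalent because the masses agree. Hence $u^G$ is a link.

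Now let $\|z-z^0\|_\infty\le L$ and $y=z|_G$. By substitution, $u(z)|_G$ lies coordinatewise between $F(y,-L)$ and $F(y,L)$. So does $u^G(y)$, because the sums of these two vectors bracket $\mu$. The required distance is therefore at most the difference of the two sums. Since $y+L\mathbf 1\le z^0|_G+2L\mathbf 1$ and $y-L\mathbf 1\ge z^0|_G-2L\mathbf 1$, Lemma 2(a) gives the claimed bound. ∎

### 4.3 Proof of Theorem 3

We first analyze Algorithm 1 on the shuffled sample with all bits $\chi_i$ fair. The features are i.i.d., so the assignment of annotators to shuffled items is a uniform permutation independent of the features. Condition on the features, and write
$$f_i=f(x_i),\qquad \operatorname{err}(p)=\sum_i\|p_i-f_i\|_1,\qquad \operatorname{var}(\mathcal C)=\sum_{C\in\mathcal C}\sum_{i\in C}\|f_i-\bar f_C\|_1,$$
where $\bar f_C$ is the mean over $C$.

For large $C_0$, the hypothesis makes each of $T$, $|\Lambda|$, $2^k$ and $6k^2m$ at most $n$. Each cell then has at most $n^4$ splitters, and the running time is polynomial. Each partition has at most $M=|\Lambda|(2T+1)^k$ cells.

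**Step 1: Controlling the noise.** For fixed vectors $b_1,\dots,b_n\in[-1,1]^k$, we have
$$\mathbb P\Big(\Big|\sum_i\langle b_i,y_i-f_i\rangle\Big|>\nu\Big)\le4e^{-\nu^2/(128n)}. \tag{10}$$
To see this, split the deviation into two parts and allow $\nu/2$ for each. Given the assignment, the variables $\langle b_i,y_i\rangle$ are independent and lie in $[-2,2]$, so Hoeffding's inequality applies. The conditional mean of their sum has expectation $\sum_i\langle b_i,f_i\rangle$ and changes by at most 4 under a transposition of annotators. Azuma's inequality applies to it when the permutation is revealed one entry at a time.

Given the features, the state of the algorithm is determined by its record of past choices. There are $K(T+1)$ splitting or resetting steps, each with at most $n^{4M}$ outcomes. For every partition that some record can produce, consider two kinds of arrays $(b_i)$:

- those given by one splitter per cell, with $b_i=h_i\mathbf e_a$;
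- those given by one vector in $\{-1,1\}^k$ per cell.

These arrays do not depend on the labels, and there are at most $n^{4M(K(T+1)+3)}\le n^{20MKT}$ of them. Set
$$\nu=60\sqrt{nMKT\log n}.$$
By (10), with probability at least $1-1/n$, all their deviations are at most $\nu$. Fix data for which this holds. The only remaining randomness is in line 3 of the algorithm.

**Step 2: Each round finds a correlation.** Apply Theorem 2 to a cell $C$ with $c=\bar f_C$. It gives $H$ and $a$ with
$$\Big|\sum_{i\in H}(f_{i,a}-\bar f_{C,a})\Big|\ge\gamma\sum_{i\in C}\|f_i-\bar f_C\|_1 .$$
The average of $\sum_{i\in H'}f_{i,a}$ over all rotations $H'$ of $H$ is $|H|\bar f_{C,a}$. Hence some splitter has $\sum_ih_if_{i,a}$ at least as large as the right side. By Step 1, the splitters chosen in round $t$ satisfy
$$\sum_{C\in\mathcal C_t}\sum_{i\in C}h_if_{i,a}\ge\gamma\operatorname{var}(\mathcal C_t)-2\nu. \tag{11}$$

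**Step 3: Positions stay small.** Within a cell, all positions agree, and $h$ has equally many entries $+1$ and $-1$. For each class $a$ and real $\lambda$, a round therefore multiplies $\sum_ie^{\lambda\omega_{i,a}}$ by at most $\cosh\lambda\le e^{\lambda^2/2}$. Taking $\lambda=\pm\sqrt{2\log n/T}$ shows that, at the end of a stage,
$$\|\omega_i\|_\infty\le\sqrt{2T\log n}\qquad\text{for every }i.$$

**Step 4: Each stage contracts the error.** Let $p$ be the estimate at the start of a stage. It is constant on every cell, and each splitter sums to zero. Summing (11) over the rounds gives
$$\gamma\sum_{t=1}^T\operatorname{var}(\mathcal C_t)-2T\nu\le\sum_i\langle\omega_i,f_i-p_i\rangle\le\sqrt{2T\log n}\,\operatorname{err}(p).$$
By the choice of $T$, the average of $\operatorname{var}(\mathcal C_t)$ is at most $\operatorname{err}(p)/2+2\nu/\gamma$.

Let $\bar y_C$ be the empirical mean on $C$. The new estimate $p'$ on $C$ is within $k/q+2\|\bar y_C-\bar f_C\|_1$ of $\bar f_C$. The second kind of array in Step 1 gives $\sum_C|C|\,\|\bar y_C-\bar f_C\|_1\le\nu$. Therefore
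$$\mathbb E\operatorname{err}(p')\le\tfrac12\operatorname{err}(p)+4\nu/\gamma+kn/q .$$
The error never exceeds $2n$. Iterating over the $K$ stages and including the failure event of Step 1, the final estimate satisfies
$$\mathbb E\operatorname{err}(p)\le4+8\nu/\gamma+2kn/q .$$

**Step 5: A fresh item.** In the experiment just analyzed, draw $I$ uniformly and condition on $\chi_I=0$. This event has probability $1/2$ and hides the label of item $I$. The input to Algorithm 1 then has exactly the law it has when computing $\widehat f(X)$, with $X_I$ as the fresh item. Hence the risk is at most
$$\frac2n\,\mathbb E\operatorname{err}(p)\le\frac8n+\frac{960}{\gamma}\sqrt{\frac{MKT\log n}{n}}+\frac\varepsilon2 .$$
Both $1/\gamma$ and $T$ are $(dk\log n)^{O(k)}$, and $M\le(dk\log n)^{O(k^2)}\varepsilon^{-(k-1)}$. For a sufficiently large $C_0$, the first two terms sum to at most $\varepsilon/2$. ∎

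### 4.4 Proof of Theorem 4

We apply Assouad's method to perturbations of softmax. It suffices to take $d=k-1$ and $Wx=(x,0)$. Let $\ell=\lceil n^{1/(k+1)}\rceil$ and $\beta=1/(25k^2)$, and let $X$ be uniform on $\mathcal X=\{1/\ell,2/\ell,\dots,1\}^{k-1}$. Write $\bar z=(z_a-z_k)_{a<k}$. For signs $(\sigma_x)_{x\in\mathcal X}$, define
$$u^\sigma(z)=\operatorname{softmax}(z)+\beta(\mathbf e_1-\mathbf e_2)\sum_{x\in\mathcal X}\sigma_x\Big(\frac1{2\ell}-\|\bar z-x\|_\infty\Big)_+ .$$

The bumps have disjoint interiors. On their supports, every softmax probability is at least $1/(5k)$, so every off-diagonal derivative of softmax is at most $-\beta$. The perturbation has slope at most $\beta$ in absolute value along each coordinate. Thus $u^\sigma$ is a link, and its entries on these supports are at least $1/(10k)$.

Flipping $\sigma_x$ changes the label law only at $x$, by $\beta/\ell$ in each of two coordinates. Bounding relative entropy by the chi-squared divergence, the relative entropy between the two sample laws is at most
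$$n\,\ell^{-(k-1)}\cdot20k\beta^2/\ell^2\le\tfrac12 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$. The two targets at $x$ are $2\beta/\ell$ apart, so any estimator's expected errors at $x$ under the two laws sum to at least $\beta/\ell$. Averaging over $x$ and the signs gives risk at least $\beta/(2\ell)\ge n^{-1/(k+1)}/(100k^2)$. ∎

## 5 Discussion

For any fixed number of classes, shift invariance and substitution suffice for distribution-free learning in polynomial time, with the optimal exponent in the sample size. Convexity of a potential, the usual multiclass notion of monotonicity, cannot replace substitution unless parity with noise is easy.

Three questions remain. First, our estimator is improper, and we do not know whether a fitted matrix and link can be found efficiently. Second, the sample size contains a factor $d^{O(k^2)}$, which makes the algorithm impractical as stated. Theorem 4 forces the exponent of $1/\varepsilon$ to grow with $k$, but says nothing about the exponent of $d$. Third, the lower bound concerns all links in Definition 1. Random utility models form a smaller family, for which faster rates may be attainable in polynomial time.
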